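# Single-Exponential Approximation of Multiobjective GAI Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies what each additional objective costs when Pareto sets are approximated in a GAI network. We consider $m$ objectives with nonnegative subutilities on a common GAI tree. The known approximation scheme divides its tolerance $\varepsilon$ among the $L$ cliques, which puts $L^{2m}$ in its running time. We show that this division is unnecessary. We give a deterministic pruning rule that, at a given utility scale, keeps at most $(190/\varepsilon)^{3m}$ labels per separator value and has total error at most $\varepsilon$ on every objective, whatever the size and shape of the tree. An $\varepsilon$-covering of the Pareto set is then computed in time $(\log K/\varepsilon)^{O(m)}$ times the size of the network, where $K$ bounds the utilities. For a single target vector the factor is $(1/\varepsilon)^{O(m)}$. Under the Exponential Time Hypothesis, this is optimal up to the constant in the exponent. As a special case, the makespan of $n$ jobs on $m$ unrelated machines can be approximated in time $n(1/\varepsilon)^{O(m)}$, where the best previous bound we know of is $(m/\varepsilon)^{O(m)}$.

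## 1 Introduction

In a collective decision over a combinatorial domain, every participant brings an objective. Generalized additive (GAI) utilities [Bacchus and Grove, 1995] express such objectives as sums of small tables, and GAI networks [Gonzales and Perny, 2004] arrange these tables in a tree along which messages can be passed. The Pareto set may be exponentially large, so one usually settles for an $\varepsilon$-covering of it [Papadimitriou and Yannakakis, 2000].

[Dubus *et al.*, 2009] compute such a covering by thinning each message on a logarithmic grid. Every thinning loses a little, so each of the $L$ cliques receives a share $1/L$ of the tolerance. With $m$ objectives and utilities at most $K$, the running time contains the factor $(L\log K/\varepsilon)^{2m}$. Their last experiment shows how quickly the cost rises with $m$. This suggests a question. *Must messages become more precise as the network or the group of agents grows, or can each objective be handled at a cost that depends only on the tolerance?*

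Related problems have seen partial answers. Merging along a balanced tree gives factors of the form $(\log n/\varepsilon)^{O(m)}$, as used for vector knapsack by [Bringmann *et al.*, 2026]. Such a factor is not bounded by $2^{O(m)}\mathrm{poly}(n)$, even for fixed $\varepsilon$. For scheduling on $m$ unrelated machines, where the network has no interactions at all, the factor is $(m/\varepsilon)^{O(m)}$ [Jansen and Porkolab, 2001; Jansen and Mastrolilli, 2010]. This is still reported as the best bound by [Brinkop *et al.*, 2025].

The closest work is [Ashvinkumar, 2026], which approximates shortest paths with a fixed number $m$ of resources in near-linear time, with a factor $\varepsilon^{-(4m+1)}$. It deals with paths, whereas a GAI tree also adds two approximate messages together. Its analysis takes a union bound over the resources. As far as we can see, this would give $(\log m/\varepsilon)^{O(m)}$ when $m$ grows.

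We show that, at a given utility scale, a factor polynomial in $1/\varepsilon$ per objective suffices on every GAI tree. Section 2 fixes the notions of approximation. Section 3 gives the pruning rule, proves that its errors do not accumulate, and derives the approximation schemes. Section 4 presents applications and a matching conditional lower bound.

## 2 Coverings and Nets

A GAI tree has $L$ cliques $X_{\mathbf C_1},\dots,X_{\mathbf C_L}$, each a product of finite attribute domains. The cliques containing any given attribute form a subtree. We root the tree and write $X_{\mathbf S_a}$ for the separator between clique $a$ and its parent. Separators may be empty, and that of the root is. The tree is a *chain* if every clique has at most one child.

Clique $a$ carries a table $u_a:X_{\mathbf C_a}\to\mathbb Z_+^m$, in which some tuples may be marked as forbidden. The set $\mathcal X$ of solutions consists of the instantiations that use no forbidden tuple, and

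$$u(x)=(u^1(x),\dots,u^m(x))=\sum_{a=1}^L u_a(x_{\mathbf C_a}).$$

We write $|X_{\mathbf C}|$ for the size of the largest table and $K\ge2$ for an upper bound on all $u^i(x)$. Vectors are compared componentwise, logarithms are in base 2, and $0<\varepsilon<1$.

The notation $O(1/\varepsilon)^{cm}$ stands for $(C/\varepsilon)^{cm}$ with $C$ an *absolute* constant. Table accesses and arithmetic operations, including integer parts, have unit cost. All numbers involved have polynomial length.

**Definition 1** *A set $\mathcal W\subseteq\mathcal X$ is an $\varepsilon$-covering if for every $x\in\mathcal X$ there is $x'\in\mathcal W$ with $(1+\varepsilon)u(x')\ge u(x)$.*

We will work with a two-sided notion, which serves for costs as well as utilities.

**Definition 2** *Let $s$ be a vector of $m$ positive numbers, called the scale. A set $\mathcal W\subseteq\mathcal X$ is an $(\varepsilon,s)$-net if for every $x\in\mathcal X$ with $u(x)\le s$ there is $x'\in\mathcal W$ with $|u^i(x')-u^i(x)|\le\varepsilon s^i$ for all $i$.*

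Small nets always exist, since one solution per cell of a grid is enough. The difficulty is to build one clique by clique.

**Example 1** *Let $m=1$ and $s=L$, and let each clique of a chain contribute either 0 or 1. After each clique, keep the smallest value in each cell $[j\varepsilon L,(j+1)\varepsilon L)$. If $\varepsilon L>1$, only the value 0 ever survives. Each pruning is accurate, but the final error is $L$.*

With one objective, the remedy is to keep both the smallest and the largest value of each cell, so that an error in one direction can be corrected later. This is the device of [Kellerer *et al.*, 2003] for Subset Sum; see also [Bringmann and Nakos, 2021]. With several objectives, a cell need not contain a label that corrects all errors at once. We can only correct a weighted sum of them, and this will turn out to be enough.

## 3 Pareto Set Approximation using Prices

In Sections 3.1 and 3.2 we divide objective $i$ by $s^i$, so that the scale is $(1,\dots,1)$.

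### 3.1 Pruning with Prices

The rule combines two ideas. First, in each box of a grid we keep the cheapest label for each of a family of price vectors. The analysis can then use the error accumulated so far as a price vector, as in approachability theory [Blackwell, 1956]. This makes the errors small on average over the objectives, but a few of them could still be large.

Second, we let a few objectives use finer grids. We do not know in advance which objectives will need them, so we try every allocation of $m$ refinements among the $m$ objectives. There are at most $4^m$ allocations.

For $k=0,1,2,\dots$, let $r_k=2^k\lceil18/\varepsilon\rceil$. A *cell of level $k$* is an interval $[j/r_k^2,(j+1)/r_k^2)$ with $j\in\{0,\dots,2r_k^2-1\}$. These cells partition $[0,2)$. A *price of level $k$* is an integer $w$ with $|w|\le7r_k$.

**Definition 3** *A test is a triple $(k,B,w)$, where $k\in\mathbb Z_+^m$ satisfies $\sum_ik^i\le m$, the box $B$ is a product of $m$ cells of levels $k^1,\dots,k^m$, and $w$ is a vector of $m$ prices of levels $k^1,\dots,k^m$.*

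**Lemma 1** *There are at most $Q=(10r_0)^{3m}\le(190/\varepsilon)^{3m}$ tests. Any given vector lies in the box of at most $(120r_0)^m$ tests.*

*Proof.* There are $\binom{2m}{m}\le4^m$ choices of $k$, and each satisfies $\prod_ir_{k^i}\le(2r_0)^m$. Level $k^i$ has $2r_{k^i}^2$ cells and at most $15r_{k^i}$ prices. The number of tests is therefore at most $4^m30^m(2r_0)^{3m}=(960r_0^3)^m$. Once $k$ is chosen, a vector lies in at most one box, which gives the second bound. Finally, $r_0<19/\varepsilon$. ∎

A *label* is the exact utility vector of a partial solution, with pointers from which that partial solution can be recovered. We identify a label with its vector when no confusion arises. For label sets, $\mathcal V\oplus\mathcal W$ is the set of all pairwise sums.

**Function** `Prune`(label set $\mathcal V$)
01 $\mathcal L\leftarrow\emptyset$
02 **for all** tests $(k,B,w)$ such that $B$ contains a label of $\mathcal V$ **do**
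03 &emsp; add to $\mathcal L$ one label $y\in\mathcal V\cap B$ minimizing $w\cdot y$
04 **done**
05 **return** $\mathcal L$

This function knows nothing about the network. We insert it in the usual collect phase.

**Function** `Collect`(clique $a$ with children $p_1,\dots,p_d$)
01 **for** $j=1,\dots,d$ **do** $\mathcal M_{p_j}\leftarrow$ `Collect`$(p_j)$
02 **for all** allowed tuples $x\in X_{\mathbf C_a}$ **do**
03 &emsp; $\mathcal V[x]\leftarrow\{u_a(x)\}$
04 &emsp; **for** $j=1,\dots,d$ **do** $\mathcal V[x]\leftarrow$ `Prune`$(\mathcal V[x]\oplus\mathcal M_{p_j}[x_{\mathbf S_{p_j}}])$
05 **done**
06 **for all** $z\in X_{\mathbf S_a}$ **do** $\mathcal M_a[z]\leftarrow$ `Prune`$(\bigcup_{x:\,x_{\mathbf S_a}=z}\mathcal V[x])$
07 **return** $\mathcal M_a$

By the running intersection property, each label of $\mathcal M_a[z]$ comes from an allowed instantiation of the subtree of $a$ that agrees with $z$. At the root we obtain a single set of labels, all of which represent solutions.

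### 3.2 Why Errors Do Not Accumulate

To follow one solution through `Collect`, we keep its pending partial sums on a stack. Seen from a single objective, this is a game against an adversary on a stack of nonnegative reals, initially empty. The adversary chooses any finite sequence of the following moves.

- **Push.** A number $\alpha\ge0$ is put on top. The pushed numbers sum to at most 1 over the whole game.
- **Merge.** The two top entries are replaced by their sum.
- **Exchange.** We announce a level $k$ and a price $w$ of level $k$. The adversary replaces the top entry $y$ by any $y'$ in the same cell of level $k$, and pays $w(y'-y)$, which may be negative.

Let $H$ be the sum of the stack, $Y$ the sum of the numbers pushed so far, and $P$ the total amount paid so far. The next lemma says that we can keep the error $H-Y$ small forever, and that the adversary must pay for every refinement it forces on us.

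**Lemma 2** *There is a strategy, with a current level $k$ that it announces at exchanges, such that at all times:*

*P1: $|H-Y|<\varepsilon$. In particular $H<2$, so the top entry lies in a cell of every level.*

*P2: $P\ge9k-8$.*

*Proof.* We play in phases $k=0,1,2,\dots$, and announce level $k$ during phase $k$. Let $p$ be the amount paid since the current phase began. The phase ends right after the first exchange that makes $p\ge9$.

*The strategy within a phase.* Write $r=r_k$ and measure all entries in units of $1/r^2$. Cells become intervals $[j,j+1)$, and an exchange that moves the top entry by $\Delta$ adds $w\Delta$ to $r^2p$.

Let $H_0$ be the value of $H$ when the phase begins. Let $Z$ be $H_0$ plus everything pushed since then, so that $H-Z$ is the error created in this phase. Let $y_1,\dots,y_\ell$ be the stack from bottom to top, and put $b_j=y_1+\dots+y_{j-1}$.

We maintain an integer $c$, initially $\lfloor H_0\rfloor$, and set

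$$G=\tfrac12(H-c)^2+\tfrac12(Z-c)^2.$$

When $\alpha$ is pushed, we increase $c$ by $\lfloor\alpha\rfloor$ or $\lfloor\alpha\rfloor+1$, whichever gives the smaller $G$. At an exchange we announce

$$w=\lfloor b_\ell\rfloor+\lfloor y_\ell\rfloor-c .$$

*A potential.* With $\{\cdot\}$ denoting the fractional part, define

$$R=\sum_j\{y_j\}\Big(\{b_j\}+\tfrac12\{y_j\}\Big),\qquad N=\sum_j\lfloor y_j\rfloor,$$

$$\Pi=G-R-3N-(Z-H_0)-r^2p .$$

When the phase begins, $\Pi\le G<1$. We check that no move of the phase increases $\Pi$.

1. *Push.* Suppose $c$ were increased by $\lfloor\alpha\rfloor+1$ with probability $\{\alpha\}$, and by $\lfloor\alpha\rfloor$ otherwise. Then $H-c$ and $Z-c$ would both change by a random amount of mean zero and variance $\{\alpha\}(1-\{\alpha\})\le\alpha$. The better of the two choices therefore increases $G$ by at most $\alpha$. Meanwhile $Z$ increases by $\alpha$, and $R$ and $N$ do not decrease.

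2. *Merge.* Only $R$ and $N$ can change. Put $\theta=\{b_{\ell-1}\}$, $f=\{y_{\ell-1}\}$ and $g=\{y_\ell\}$. The two top entries contribute to $R$ the amount
$$f(\theta+\tfrac12f)+g(\{\theta+f\}+\tfrac12g)\le(f+g)\big(\theta+\tfrac12(f+g)\big).$$
If $f+g<1$, the right side is the contribution of the merged entry, so $R$ does not decrease and $N$ is unchanged. If $f+g\ge1$, then $N$ increases by 1. In that case $R$ decreases by less than 3, because each of its terms lies in $[0,3/2)$.

3. *Exchange.* The integer part of $y_\ell$ is preserved, so $N$ is unchanged. The quantity $G$ changes by $(H-c)\Delta+\Delta^2/2$, and $R$ changes by $(\{b_\ell\}+\{y_\ell\})\Delta+\Delta^2/2$. Since $H=b_\ell+y_\ell$, the difference $G-R$ changes by exactly $w\Delta$. So does $r^2p$.

Thus $\Pi<1$ throughout the phase. We also have $R+3N\le3H$ and $Z-H_0\le r^2$. Whenever $H\le2r^2$, it follows that $G\le r^2p+1+7r^2$, and hence

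$$(H-c)^2+(Z-c)^2\le2r^2(p+8).\tag{1}$$

*Conclusion.* We prove P1 by induction on the moves. Suppose it holds before some move. Then $H\le2r^2$ in the units of the current phase, so (1) applies. As $p<9$, we get

$$|H-c|<\sqrt{34}\,r<6r,\qquad|H-Z|<\sqrt{68}\,r<8.3r .$$

If the move is an exchange, then $0\le H-c-w<2$. So $|w|\le6r+2\le7r$, and the announced price is legal.

An exchange changes $H-Z$ by less than 1, and the other moves leave it unchanged. Hence $|H-Z|<9r$ after the move, even if the move ends the phase. In the original units, phase $k$ thus creates an error smaller than $9/r_k$. The total error is smaller than $\sum_k9/r_k=18/r_0\le\varepsilon$, which proves P1.

Finally, (1) gives $p\ge-8$ in the current phase, and each of the $k$ completed phases has paid at least 9. This proves P2. ∎

We now play $m$ copies of the game at once. The adversary may lose money on one objective, but `Prune` ensures that its total payment is never positive. It therefore cannot afford many refinements.

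**Proposition 1** *For any GAI tree, any scale $s$ and any $\varepsilon\in(0,1)$, calling `Collect` on the root returns an $(\varepsilon,s)$-net. Every set $\mathcal M_a[z]$ has at most $(190/\varepsilon)^{3m}$ labels. The running time is $L|X_{\mathbf C}|\cdot O(1/\varepsilon)^{7m}$, and $L|X_{\mathbf C}|\cdot O(1/\varepsilon)^{4m}$ on a chain.*

*Proof.* Fix a solution $x^*$ with $u(x^*)\le(1,\dots,1)$. We operate on a stack of labels. *Tracing* a clique $a$ means the following:

1. Push $u_a(x^*_{\mathbf C_a})$.
2. For each child $p_j$ in turn, trace $p_j$, merge, and exchange.
3. Exchange once more.

The exchanges of step 2 are associated with the calls to `Prune` on line 04 for the tuple $x^*_{\mathbf C_a}$. The exchange of step 3 is associated with the call on line 06 for $z=x^*_{\mathbf S_a}$. Each exchange will replace the top label by a label that its call returns. By induction, the top label just before an exchange then belongs to the argument of the associated call.

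Trace the root, and let each coordinate follow the strategy of Lemma 2. At an exchange, the strategies announce levels $k=(k^1,\dots,k^m)$ and prices $w=(w^1,\dots,w^m)$. By P1, the top label $y$ lies in a box $B$ of these levels.

Assume inductively that the amounts $P^1,\dots,P^m$ paid so far have a nonpositive sum. Then, in particular,

$$\sum_iP^i\le m.\tag{2}$$

By P2, we have $9\sum_ik^i-8m\le m$, so $(k,B,w)$ is a test. Since $y\in B$, the associated call keeps a label $y'\in B$ with $w\cdot y'\le w\cdot y$. We exchange $y$ for $y'$. This is a legal move in each of the $m$ games, and the payments it causes sum to $w\cdot(y'-y)\le0$. The induction therefore continues.

At the end, the stack holds one label of the root's output, and the pushed vectors sum to $u(x^*)$. By P1, these two vectors differ by less than $\varepsilon$ in every coordinate. So the output is a net.

The size bound is Lemma 1. To implement `Prune`, store the current best label of each test in an array, and let each input label visit the tests whose box contains it. This takes time $O(m(Q+|\mathcal V|(120r_0)^m))$.

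Line 04 is executed at most $(L-1)|X_{\mathbf C}|$ times, on at most $Q^2$ labels each time, or at most $Q$ labels on a chain. Line 06 is executed at most $L|X_{\mathbf C}|$ times, on at most $L|X_{\mathbf C}|Q$ labels in total. The time bounds follow. ∎

### 3.3 Approximation Schemes

We return to unnormalized utilities. In the next three propositions, the exponent $7m$ can be replaced by $4m$ on a chain.

**Proposition 2** *An $\varepsilon$-covering can be computed in time $L|X_{\mathbf C}|\,(\lceil\log K\rceil+1)^m\cdot O(1/\varepsilon)^{7m}$.*

*Proof.* Take the union of the $(\varepsilon/4,s)$-nets for all $s\in\{1,2,4,\dots,2^{\lceil\log K\rceil}\}^m$. Given $x$, let $s^i$ be the least of these powers with $s^i\ge u^i(x)$, and let $x'$ approximate $x$ in the corresponding net. If $u^i(x)\ge1$, then $s^i<2u^i(x)$, so $u^i(x')\ge(1-\varepsilon/2)u^i(x)$. This inequality is trivial if $u^i(x)=0$. We conclude with $(1+\varepsilon)(1-\varepsilon/2)\ge1$. ∎

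The factor $(\lceil\log K\rceil+1)^m$ only counts scales. It is not needed when a single compromise solution is sought, as in the gap problem of [Papadimitriou and Yannakakis, 2000].

**Proposition 3** *Let $t$ be a positive integer vector. Each of the following tasks takes time $L|X_{\mathbf C}|\cdot O(1/\varepsilon)^{7m}$:*

*(a) find $x$ with $u(x)\le(1+\varepsilon)t$, or correctly report that no solution has $u(x)\le t$;*

*(b) find $x$ with $(1+\varepsilon)u(x)\ge t$, or correctly report that no solution has $u(x)\ge t$.*

*With $O(\log K)$ such calls, $\min_x\max_iu^i(x)$ and $\max_x\min_iu^i(x)$ are approximated within a factor $1+\varepsilon$.*

*Proof.* For (a), inspect an $(\varepsilon,t)$-net.

For (b), a suitable solution may lie far above $t$, so we allow cliques to under-report. Give each clique a private attribute $\chi_a\in\{0,1\}^m$, and replace its table by $\tilde u_a^i=\chi_a^i\min(u_a^i,t^i)$. This multiplies table sizes by $2^m$, and $\tilde u\le u$.

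Suppose $u(x^*)\ge t$. For each $i$, switch on the bits $\chi_a^i$ one at a time until $\tilde u^i$ reaches $t^i$. This gives $t\le\tilde u\le2t$. An $(\varepsilon/4,2t)$-net for $\tilde u$ then contains a solution with $u\ge\tilde u\ge(1-\varepsilon/2)t$.

For the last claim, use binary search over targets with equal coordinates. The search ends with two consecutive integers, one approximately attained and the other certified unattainable. (A min-max value of 0 is detected beforehand, by forbidding all tuples with nonzero utility.) ∎

The slack in (2) also allows one further objective to be treated without any loss, in the spirit of one-exact Pareto sets [Herzel *et al.*, 2021].

**Proposition 4** *Let $u^0$ be an additional objective on the same tree, with integer subutilities of any sign. In time $L|X_{\mathbf C}|(\varepsilon L+2)^2\cdot O(1/\varepsilon)^{7m}$, one can compute an $(\varepsilon,s)$-net in which every $x$ with $u(x)\le s$ has an approximating solution $x'$ that also satisfies $u^0(x')\ge u^0(x)$. On a chain, the factor $\varepsilon L+2$ is not squared.*

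*Proof.* Normalize as before, and let labels also record their $u^0$ value. Put $\eta=m/(2L)$. For each test $(k,B,w)$, group the labels in $B$ by the value of $\lfloor w\cdot y/\eta\rfloor$, and keep in each group one label maximizing $u^0$.

On $B$, the function $w\cdot y$ varies by at most $\sum_i7/r_{k^i}\le7m/r_0$. So each test has at most $14L/r_0+2\le\varepsilon L+2$ groups, which gives the running time.

In the proof of Proposition 1, exchange $y$ for the label kept in its group. This never decreases $u^0$, and it increases $\sum_iP^i$ by less than $\eta$. There are $2L-1$ exchanges, so (2) holds throughout. The rest of that proof is unchanged. ∎

## 4 Applications and Optimality

The constants above were chosen to keep the proof short, and we report no experiments. We instead examine what the bounds give on classical problems, and how far they can be improved.

**Corollary 1** *The following problems have deterministic algorithms with the stated guarantees. All data are nonnegative integers, and capacities and budgets are positive.*

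| Problem | Guarantee | Time |
|---|---|---|
| Makespan of $n$ jobs on $m$ unrelated machines | factor $1+\varepsilon$ | $n\cdot O(1/\varepsilon)^{4m}$ |
| Max-min allocation of $n$ goods to $m$ additive agents | factor $1+\varepsilon$ | $n\log K\cdot O(1/\varepsilon)^{4m}$ |
| Knapsack with $n$ items and $m$ capacities | profit at least the optimum, capacities exceeded by a factor at most $1+\varepsilon$ | $n^2\cdot O(1/\varepsilon)^{4m}$ |
| Path with $m$ budgets in a simple digraph on $n$ vertices | budgets exceeded by a factor at most $1+\varepsilon$, if a feasible path exists | $n^3\cdot O(1/\varepsilon)^{4m}$ |

*Proof.* The first three problems are chains with one attribute per job, good or item, and with empty separators.

For the makespan, let $T$ be the sum over all jobs of their smallest processing time, and assume $T>0$. Then $\mathrm{OPT}\le T\le m\,\mathrm{OPT}$, so one of the numbers $T/2^j$ with $0\le j\le\log m$ lies in $[\mathrm{OPT},2\,\mathrm{OPT})$. Compute a net of precision $\varepsilon/2$ at each of these uniform scales, and return the best schedule found.

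The second and third lines follow from Propositions 3 and 4.

For the last line, take as attributes the $n$ successive vertices of a walk between the two terminals, with waiting allowed at no cost. This is a chain of $n-1$ tables of size $n^2$. Apply Proposition 3(a), and delete the cycles of the resulting walk. ∎

For unrelated machines, a bound $(1/\varepsilon)^{O(m)}$ was already known for very small tolerances such as $\varepsilon<1/m$; see the discussion in [Chen *et al.*, 2013]. Corollary 1 extends it to all tolerances. For fixed $\varepsilon$, the dependence on $m$ drops from $2^{O(m\log m)}$ to $2^{O(m)}$.

The Exponential Time Hypothesis (ETH) shows that the form of our bound is right for GAI models. The argument is a standard digit encoding. A related lower bound for scheduling appears in [Chen *et al.*, 2013].

**Proposition 5** *Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $\varepsilon\in(0,1/4]$, no algorithm approximates $\max_x\min_iu^i(x)$ within $1+\varepsilon$ in time $(1/\varepsilon)^{\gamma m}$ times a polynomial in the input length. This holds even for additive utilities on Boolean attributes. The same bound applies to computing an $\varepsilon$-covering.*

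*Proof.* We use the sparsification lemma [Impagliazzo *et al.*, 2001] and the linear-size reduction from 3-SAT to 1-in-3-SAT. Together with ETH, they give $\sigma>0$ such that 1-in-3-SAT with $M$ clauses cannot be solved in time $O(2^{\sigma M})$.

Let $b=\lfloor\log_4(1/\varepsilon)\rfloor\ge1$ and $\tau=(4^b-1)/3$. Split the clauses into $\lceil M/b\rceil$ groups of $b$, repeating a clause if necessary. For each group, let $v(x)=\sum_{j=0}^{b-1}4^jn_j(x)$, where $n_j(x)\in\{0,1,2,3\}$ counts the true literals of its $j$th clause. Then $v(x)=\tau$ exactly when all $n_j(x)$ equal 1.

Create two objectives per group, $2v(x)$ and $3\tau-v(x)$. Both are additive with nonnegative terms, since the second counts false literals with the same weights. Their minimum is $2\tau$ if $v(x)=\tau$, and at most $2\tau-1$ otherwise. As $2\tau\varepsilon<1$, a $(1+\varepsilon)$-approximation decides the formula.

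Here $m=2\lceil M/b\rceil$ and $1/\varepsilon<16^b$, so $(1/\varepsilon)^{\gamma m}\le2^{8\gamma(M+b)}$. Taking $\gamma=\sigma/9$ gives a contradiction. Finally, every $\varepsilon$-covering contains a $(1+\varepsilon)$-approximate max-min solution. ∎

## 5 Conclusion

At a given scale, messages in a GAI tree can be pruned to $(1/\varepsilon)^{O(m)}$ labels per separator value, however many cliques they cross. The resulting dependence on the number of objectives is optimal under ETH, up to the constant in the exponent.

The pruned sets behave like mergeable summaries in the sense of [Agarwal *et al.*, 2013], here for unions and Minkowski sums. The counter $c$ of Lemma 2 recalls the guide of positional differential games [Krasovskii and Subbotin, 1988], and plays a role comparable to the random clocks of [Ashvinkumar, 2026]. Two further ingredients are specific to our analysis. The stack potential allows approximate messages to be added to one another, and the paid refinements replace a union bound over the objectives.

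Our exponent $7m$ is larger than the exponent $2m$ of [Dubus *et al.*, 2009], so their bound remains better when $\varepsilon$ is very small relative to $1/L$. The best exponent for a pruning rule that ignores the network remains open. We also do not know whether the factor $\varepsilon L+2$ can be removed from Proposition 4.

## References

[Agarwal *et al.*, 2013] P Agarwal, G Cormode, Z Huang, J Phillips, Z Wei, and K Yi. Mergeable summaries. *ACM Trans. Database Systems*, 38(4), 2013.

[Ashvinkumar, 2026] V Ashvinkumar. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337, 2026.

[Bacchus and Grove, 1995] F Bacchus and A Grove. Graphical models for preference and utility. In *UAI*, 1995.

[Blackwell, 1956] D Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 6(1), 1956.

[Bringmann and Nakos, 2021] K Bringmann and V Nakos. A fine-grained perspective on approximating Subset Sum and Partition. In *SODA*, 2021.

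[Bringmann *et al.*, 2026] K Bringmann, A Kulik, and K Węgrzycki. Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D. arXiv:2608.27600, 2026.

[Brinkop *et al.*, 2025] H Brinkop, H Chen, L Chen, K Jansen, and G Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302, 2025.

[Chen *et al.*, 2013] L Chen, K Jansen, and G Zhang. On the optimality of exact and approximation algorithms for scheduling problems. arXiv:1310.0398, 2013.

[Dubus *et al.*, 2009] J-P Dubus, C Gonzales, and P Perny. Multiobjective optimization using GAI models. In *IJCAI*, 2009.

[Gonzales and Perny, 2004] C Gonzales and P Perny. GAI networks for utility elicitation. In *KR*, 2004.

[Herzel *et al.*, 2021] A Herzel, C Bazgan, S Ruzika, C Thielen, and D Vanderpooten. One-exact approximate Pareto sets. *J. Global Optimization*, 80, 2021.

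[Impagliazzo *et al.*, 2001] R Impagliazzo, R Paturi, and F Zane. Which problems have strongly exponential complexity? *J. Computer and System Sciences*, 63(4), 2001.

[Jansen and Mastrolilli, 2010] K Jansen and M Mastrolilli. Scheduling unrelated parallel machines: linear programming strikes back. Technical report, University of Kiel, 2010.

[Jansen and Porkolab, 2001] K Jansen and L Porkolab. Improved approximation schemes for scheduling unrelated parallel machines. *Math. of Operations Research*, 26(2), 2001.

[Kellerer *et al.*, 2003] H Kellerer, R Mansini, U Pferschy, and M G Speranza. An efficient fully polynomial approximation scheme for the Subset-Sum problem. *J. Computer and System Sciences*, 66(2), 2003.

[Krasovskii and Subbotin, 1988] N Krasovskii and A Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[Papadimitriou and Yannakakis, 2000] C H Papadimitriou and M Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.
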